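# SHARP TRUNCATION RATES FOR AVERAGE OPTIMAL CONSTRAINED POLICIES IN STOCHASTIC DYNAMIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

A stochastic dynamic program on a denumerable state space has one average cost to be minimized and finitely many others to be constrained. Sennott gave conditions under which the solutions of finite state approximations converge, for one constraint and without a rate. We obtain rates under four assumptions: one irreducible policy has a Lyapunov function $L$; the upward jumps of $L$ are controlled by the costs, in a moment of order $1+q$; the constraints can be met strictly; and the Lagrange cost is near-monotone relative to the total cost. Other policies may be unstable or multichain. Truncation to $\{L\le N\}$, with any redistribution of the excess probability, then yields the optimal value and a feasible policy with error $O(N^{-\delta})$, for some $\delta>0$. If the jumps of $L$ are also small relative to $L$, we may take any $\delta\le q$ that is below an explicit exponent $\delta^*$. Examples show that neither $q$ nor $\delta^*$ can be exceeded.

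## 1. INTRODUCTION

A controller operates a *stochastic dynamic program* (Markov decision chain) and pays several kinds of cost. One long-run average is to be minimized while the others are held below given levels. When the state space is denumerable, the problem is solved in practice on a finite subset. We ask how large the resulting error can be.

A typical case is a queue with batch arrivals and a choice of service rates. The fastest rate stabilizes the queue, but the cheap rates may not. Such actions are the main difficulty. A truncation forgives the controller for driving the system to the boundary, and an optimizing controller will exploit this.

The model $\Delta$ has a denumerably infinite state space $S$, finite action sets $A_i$, transition probabilities $P_{ij}(a)$, and nonnegative costs $C(i,a),D_1(i,a),\dots,D_m(i,a)$. Policies may be randomized and history dependent. The average $C$ cost of a policy $\psi$ is

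$$G_\psi(i)=\limsup_{n\to\infty}\frac1nE_\psi\Big[\sum_{t=0}^{n-1}C(X_t,A_t)\,\Big|\,X_0=i\Big],\tag{1.1}$$

and its average $D_k$ cost is defined in the same way. Fix constants $K_1,\dots,K_m$. A policy is *feasible* if its average $D_k$ cost is at most $K_k$, for all $k$ and all initial states. It *solves* the constrained optimization problem (COP) if it is feasible and minimizes (1.1) among feasible policies at every $i$. The *total cost* is

$$w=1+C+D_1+\dots+D_m.\tag{1.2}$$

Sennott [13, Thm. 4.3] proved, for $m=1$, that limit points of the solutions of finite models $\Delta_N$ solve COP. Her five assumptions concern the approximating sequence. They include a unichain condition in each $\Delta_N$, boundedness of the computed multipliers, and two semicontinuity properties of the computed values. She notes that rates of convergence for the method had not been developed.

Our Theorem 4.3 supplies rates. It allows any number of constraints, needs no unichain condition, and places its four assumptions on $\Delta$ itself. It holds uniformly over all redistributions of the excess probability, and it produces an exactly feasible policy at a finite stage. It also shows that limit points are optimal, after an initial steering phase if necessary. The assumptions are not implied by those of [13], which also admits approximations other than truncations.

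Section 2 gives the assumptions, and Section 3 shows how to carry a solution from one model to the other. Section 4 contains the main theorem. Section 5 gives sufficient conditions for the assumptions, Section 6 proves sharpness, and Section 7 treats two queues.

Altman [2; 3, Chap. 16] studies truncation of constrained problems, including rates, under contraction conditions imposed on all policies. Saldi [11] obtains rates on compact state spaces under drift and minorization conditions. Zhang and Xiong [17] give convergence conditions in continuous time. The exact finite embedding of Leizarowitz and Shwartz [8] requires knowledge of the excursions outside the finite set. For uncontrolled chains, Wolf [15] showed that returning the excess probability to a fixed state always converges. Infanger, Glynn, and Liu [7] showed that every redistribution converges on the sublevel sets of a suitable Lyapunov function, and we borrow that choice of sets. We know of no earlier published rate for general constrained models in which only one policy is assumed to be stable.

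The use of occupation measures and near-monotone costs follows Borkar [4]; see also Yu [16]. The argument of Section 4 is in the spirit of the hole-filling and reverse Hölder arguments of Widman [14] and Gehring [6]. Functions of a process and its running maximum are a familiar tool for martingale inequalities [1]. That a stable policy with bounded jumps can have heavy tails was shown by Gamarnik and Meyn [5].

## 2. THE ASSUMPTIONS AND THE FINITE PROBLEMS

Let $\mu$ be a nonnegative measure on state-action pairs. Write $|\mu|$ for its mass, $\hat\mu$ for its state marginal, $\mu(u)$ for the integral of $u$, and $\mu P(j)=\sum\mu(i,a)P_{ij}(a)$. Put $\|\mu-\mu'\|=\sum|\mu(i,a)-\mu'(i,a)|\,w(i,a)$. The *policy of* $\mu$ is $\theta(a|i)=\mu(i,a)/\hat\mu(i)$, defined arbitrarily where $\hat\mu(i)=0$. Let $\mathcal M$ be the set of probability measures with $\mu P=\hat\mu$ and $\mu(w)<\infty$, and define

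$$V=\inf\{\mu(C):\mu\in\mathcal M,\ \mu(D_k)\le K_k\text{ for all }k\}.\tag{2.1}$$

Fix $L:S\to[1,\infty)$ with finite sublevel sets. Let $E_{ia}$ denote expectation when the next state $j$ has law $P_{i\cdot}(a)$, and put

$$\xi=L(j)-L(i),\qquad v(i,a)=E_{ia}\,\xi .$$

For a randomized stationary policy $g$, write $u(i,g)=\sum_ag(a|i)u(i,a)$. The notation $i\to\infty$ means $L(i)\to\infty$.

We use the following facts about a Markov chain (MC); see [10] and [12, App. C].

- A stationary distribution is a mixture of those of the positive recurrent classes. For an irreducible MC, it is the occupation measure of one excursion from any nonempty set, started from its own restriction to that set.
- An MC is *$z$-standard* if the expected $w$ cost of a first passage to $z$ is finite from every state. Its average costs then equal the stationary means, for every initial state. An irreducible MC with a stationary distribution of finite $w$ mean is $z$-standard.
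- If $v(i,g)\le-u(i,g)\le0$ outside a set $H$, then the expected $u$ cost of reaching $H$ from $i$ under $g$ is at most $L(i)$.

**ASSUMPTION (L1):** *There exist $b>0$ and a randomized stationary policy $g$, inducing an irreducible MC, such that $v(i,g)$ is always finite and $v(i,g)\le-b\,w(i,g)$ outside a finite set.*

**ASSUMPTION (L2):** *There exist $q>0$ and $B<\infty$ such that $E_{ia}[\xi^+(L(j)/L(i))^q]\le B\,w(i,a)$ for all $(i,a)$.*

**ASSUMPTION (L3):** *Some randomized stationary policy $\theta^\circ$ induces an irreducible MC with stationary measure $\mu^\circ\in\mathcal M$ satisfying $\mu^\circ(D_k)<K_k$ for all $k$.*

Under (L3), the Lagrange multiplier theorem for convex programs with a strictly feasible point [9, Sect. 8.3] gives $\lambda\in[0,\infty)^m$ such that

$$f:=C-V+\sum_k\lambda_k(D_k-K_k)\quad\text{satisfies}\quad\mu(f)\ge0\text{ for all }\mu\in\mathcal M.\tag{2.2}$$

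Any such $\lambda$ is a *multiplier*. Thus $f$ is the Lagrange cost minus its minimum average, and $|f|$ is at most a constant multiple of $w$.

**ASSUMPTION (L4):** *For some multiplier, fixed from now on, there exists $c_0>0$ such that $f(i,a)\ge c_0w(i,a)$ for all $a$ and all $i$ outside a finite set.*

Assumption (L2) says that $L$ cannot be raised for free. It permits unstable actions. Assumption (L4) is a near-monotonicity condition, and it permits bounded costs. To identify the exponent, we use the following strengthening of (L2).

**ASSUMPTION (L2\*):** *Assumption (L2) holds, $E_{ia}|\xi|\le B\,w(i,a)$ for all $(i,a)$, and*

$$\max_a\frac{E_{ia}|\xi|^{1+q}}{L(i)^q\,w(i,a)}\to0\quad\text{as }i\to\infty.$$

With the convention that a positive number divided by $0$ is $\infty$, define

$$\alpha=\liminf_{i\to\infty}\min_a\frac{f(i,a)}{v(i,a)^+},\qquad\beta=\liminf_{i\to\infty}\min_a\frac{f(i,a)}{v(i,a)^-},\qquad\rho=\limsup_{i\to\infty}\frac{f(i,g)}{v(i,g)^-},$$

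$$\delta^*=\frac{\alpha+\beta}{\rho-\beta}.\tag{2.3}$$

Here $\alpha$ is the lowest price at which $L$ can be raised by one unit, $\beta$ is the lowest price at which it can be lowered, and $\rho$ is the highest price that $g$ pays to lower it. Assumption (L1) gives $\rho<\infty$, and averaging over actions gives $\beta\le\rho$. Under (L2\*) and (L4) we have $\alpha,\beta\ge c_0/B$, so $\delta^*\in(0,\infty]$.

**DEFINITION 2.1:** *An* $N$-truncation *is a model $\Delta_N$ on a finite set $S_N\supset\{L\le N\}$, with the actions and costs of $\Delta$, whose transition law $P^N$ satisfies, for $i,j\in S_N$ and $a\in A_i$,*

$$P^N_{ij}(a)\ge P_{ij}(a),\qquad\sum_{l\in S_N}P^N_{il}(a)L(l)\le\sum_{l\in S}P_{il}(a)L(l).\tag{2.4}$$

If $S_N=\{L\le N\}$, the second inequality follows from the first. The excess probability may then be redistributed in any way, depending on the state and the action.

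Let $\mathcal M_N$ be the analogue of $\mathcal M$ for $\Delta_N$. The problem $\mathrm{COP}_N$ is the finite linear program (2.1) over $\mathcal M_N$, and $V_N$ is its value. The stationary measure of the policy computed in [13, Prop. 3.3] solves it. An *$\varepsilon$-solution* is a $\mu\in\mathcal M_N$ with $\mu(C)\le V_N+\varepsilon$ and $\mu(D_k)\le K_k+\varepsilon$ for all $k$.

The next lemma and its corollary are versions of standard arguments [4].

**LEMMA 2.2:** *Let probability measures $\mu_n$ converge pointwise to $\mu$. Assume that $\mu_n\in\mathcal M$; or that $\mu_n\in\mathcal M_{N_n}$ with $N_n\to\infty$; or that $\mu_n$ is the average of the laws of $(X_t,A_t)$, $t<t_n$, for a fixed policy and initial state, with $t_n\to\infty$.*

(i) *We have $\mu P=\hat\mu$.*

(ii) *If (L3) and (L4) hold and $\limsup\mu_n(f)\le0$, then $\|\mu_n-\mu\|\to0$, $\mu\in\mathcal M$, and $\mu(f)=0$.*

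PROOF: In each case $\mu_nP(j)\le\hat\mu_n(j)+o(1)$ for fixed $j$. Fatou's lemma gives $\mu P\le\hat\mu$. The two sides have the same finite mass, so they are equal.

For (ii), let $H$ be a finite set containing the exceptional set in (L4). Then

$$c_0\limsup_n\mu_n(w1_{S\setminus H})\le-\mu(f1_H).$$

Hence $\mu(w)<\infty$, and so $\mu(f)\ge0$ by (i) and (2.2). As $H\uparrow S$, the right side tends to $-\mu(f)\le0$. Therefore $\mu(f)=0$ and the $w$-weighted tails of the $\mu_n$ are uniformly small. This gives convergence in norm. ■

**COROLLARY 2.3:** *Under (L3) and (L4), the infimum in (2.1) is attained, and each minimizer $\mu^*$ has $\mu^*(f)=0$. If $\psi$ meets the constraints at $i$, then $G_\psi(i)\ge V$.*

PROOF: Any measure meeting the constraints has $\mu(f)\le\mu(C)-V$. Apply Lemma 2.2(ii) to a pointwise convergent subsequence of a minimizing sequence to obtain the first statement. If $G_\psi(i)<V$, then the averaged laws under $\psi$ satisfy $\limsup\mu_n(f)<0$. But Lemma 2.2(ii) gives $\mu_n(f)\to0$ along a subsequence, a contradiction. ■

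## 3. TRANSFERRING A SOLUTION BETWEEN THE MODELS

Assume (L1) throughout this section. Fix $r$ so large that $H=\{L\le r\}$ is nonempty and contains the exceptional set in (L1). Constants denoted by $c$ may change from line to line. They never depend on $N$, on the truncation, or on the measure $\mu$.

**LEMMA 3.1:** *There exist $c_1$ and $N_0\ge r$ with the following property. Let $Q$ be $P$ or the law of an $N$-truncation with $N\ge N_0$. Let $e$ and $d$ be measures on the corresponding state space, with $|e|=|d|$, $e(L)<\infty$, and $d$ supported on $H$. Start the process from $e$, draw an independent target from $d/|d|$, and follow $g$ until the target is reached. The occupation measure $\sigma$ of this passage (zero if $e=0$) satisfies*

$$\sigma Q-\hat\sigma=d-e,\qquad\sigma(w)\le e(L)/b+c_1|e|.\tag{3.1}$$

*If $Q=P$ and $0\le f(i,g)\le-\rho_2v(i,g)$ outside $H$, for some constant $\rho_2$, then also*

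$$\sigma(f)\le\rho_2e(L)+c_1|e|.\tag{3.2}$$

PROOF: By (2.4), the drift inequality in (L1) holds under $Q$. Hence the expected $w$ cost of reaching $H$ from $i$ is at most $L(i)/b$. In the case of (3.2), the expected $f$ cost is at most $\rho_2L(i)$.

For each $i,j\in H$, choose a path from $i$ to $j$ with positive probability under $g$ in $\Delta$. Take $N_0$ so large that $\{L\le N_0\}$ contains these paths. Their probabilities under $Q$ are no smaller. Thus the expected number of visits to $H$ before the target is reached is bounded uniformly in $Q$. A visit to $i\in H$ starts an excursion with expected $w$ cost at most $w(i,g)+(L(i)+v(i,g))/b$. So the expected $w$ cost, and hence the expected $|f|$ cost, incurred after reaching $H$ is uniformly bounded. This proves both inequalities.

Finally, for a stopping time of finite mean, $\sigma Q-\hat\sigma$ is the terminal law minus the initial law. ■

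Let $N\ge N_0$, and let $\mu\in\mathcal M\cup\mathcal M_N$ have policy $\theta$. Run $\theta$ in the *original* model $\Delta$, starting from the restriction $\hat\mu|_H$. Write $\mathbf P$ and $\mathbf E$ for this measure, which has mass at most 1, and its integral. Define

$$T=\min\{t\ge1:X_t\in H\text{ or }L(X_t)>N\}.$$

Let $\nu$ be the occupation measure of $(X_t,A_t)$, $0\le t<T$. Put

$$e=\mathbf P(X_T\in\cdot\,,\ L(X_T)>N),\qquad d=\hat\mu|_H-\mathbf P(X_T\in\cdot\,,\ X_T\in H).$$

Thus $e$ records the exits, and $d$ records the returns to $H$ that are missing.

**LEMMA 3.2:** *We have $\nu\le\mu$, with equality on $H$. Moreover, $\mathbf ET\le1$, $d\ge0$, $\nu P-\hat\nu=e-d$, and $|e|=|d|$.*

PROOF: By (2.4), $\mu P(j)\le\hat\mu(j)$ whenever $L(j)\le N$. Let $\nu_n$ count only the times $t<\min(T,n)$. It equals $\mu$ on $H$. If $\nu_n\le\mu$ and $r<L(j)\le N$, then

$$\hat\nu_{n+1}(j)=\nu_nP(j)\le\mu P(j)\le\hat\mu(j).$$

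By induction, $\nu\le\mu$, and so $\mathbf ET=|\nu|\le1$. For $j\in H$, we have $d(j)=\hat\mu(j)-\nu P(j)\ge0$. The identity for $\nu P-\hat\nu$ is the stopping time identity used above. Summing it gives $|e|=|d|$. ■

Define the *leak* of $\mu$ by

$$\Lambda_N(\mu)=e(L)+(\mu-\nu)(w).\tag{3.3}$$

For $\mu\in\mathcal M$, it does not depend on the truncation.

**PROPOSITION 3.3:**

(i) *If $\Lambda=\Lambda_N(\mu)\le1/2$, then each of $\mathcal M$ and $\mathcal M_N$ contains a measure within $c(1+\mu(w))\Lambda$ of $\mu$ in norm.*

(ii) *Assume that (L2) holds, possibly with $q=0$. If the policy of $\mu\in\mathcal M$ induces an irreducible MC, then $\Lambda_N(\mu)\to0$.*

PROOF: Apply Lemma 3.1 with $Q=P$. Since $|e|\le e(L)$, the measure $\tilde\mu=\nu+\sigma$ satisfies $\tilde\mu P=\hat{\tilde\mu}$ and $\|\tilde\mu-\mu\|\le c\Lambda$. Also $|\tilde\mu|\ge1-\Lambda\ge1/2$. Normalizing $\tilde\mu$ gives the required element of $\mathcal M$.

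For $\mathcal M_N$, put $e_N=\nu P^N-(\nu P)|_{\{L\le N\}}$. By (2.4), $e_N\ge0$, $|e_N|=|e|$, and $e_N(L)\le e(L)$. Moreover, $\nu P^N-\hat\nu=e_N-d$. Repeat the argument with $Q=P^N$ and $e_N$. This proves (i).

For (ii), let $T_\infty$ be the first return time to $H$. Then $\mu$ is the occupation measure up to $T_\infty$, and on almost every path $T$ increases to $T_\infty$ and eventually equals it. Hence $(\mu-\nu)(w)\to0$. Furthermore,

$$e(L)\le\mathbf E\Big[\Big(r+\sum_{t<T_\infty}\big(L(X_{t+1})-L(X_t)\big)^+\Big)1\{T<T_\infty\}\Big].$$

Without the indicator, the right side is at most $r+B\mu(w)$. Dominated convergence gives $e(L)\to0$. ■

We now turn $\mu\in\mathcal M_N$ into a policy for $\Delta$. Let $\nu^j$ be the part of $\nu$ coming from $X_0=j$. The policy $\psi(\mu)$ operates as follows.

1. Draw a target $j\in H$ with probability $|\nu^j|/|\nu|$.
2. Follow $g$ until the target is reached.
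3. Follow $\theta$ until the process enters $\{L>N\}$. Then draw a new target from $d/|d|$ and return to step 2.

Both target distributions are found by solving finite linear systems on $\{L\le N\}$.

**PROPOSITION 3.4:** *Assume that $\Lambda=\Lambda_N(\mu)\le1/2$, and let $0\le u\le w$. From every initial state, the average $u$ cost of $\psi(\mu)$ is at most $\mu(u)+c(1+\mu(w))\Lambda$.*

PROOF: Call a *stage* the period between successive visits to $H$ made in step 3. The initial states of the stages form an MC on $H$. One stage carries $\hat\mu|_H$ to $(\hat\mu|_H-d)+d$, so $\hat\mu|_H$ is invariant. Its support therefore splits into closed irreducible classes $\Gamma$.

Let $\tilde\mu_\Gamma$ be the occupation measure of one stage started from $\hat\mu|_\Gamma$, and put $\nu_\Gamma=\sum_{j\in\Gamma}\nu^j$. Then $\tilde\mu_\Gamma\ge\nu_\Gamma$ and $\sum_\Gamma\tilde\mu_\Gamma=\nu+\sigma$. Step 1 selects $\Gamma$ with probability $|\nu_\Gamma|/|\nu|$, and the first passage has finite expected cost by Lemma 3.1. By the renewal reward theorem, the average $u$ cost is

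$$\sum_\Gamma\frac{|\nu_\Gamma|}{|\nu|}\,\frac{\tilde\mu_\Gamma(u)}{|\tilde\mu_\Gamma|}\le\frac{(\nu+\sigma)(u)}{|\nu|}\le\frac{\mu(u)+c\Lambda}{1-\Lambda}.\qquad■$$

## 4. THE RATE OF CONVERGENCE

It remains to show that a nearly optimal measure has a small leak. The idea is as follows. At level $x$, the policy $g$ offers to bring the process back for about $\rho x$. Going on to a level $y>x$ and then coming back costs at least about $\alpha(y-x)+\beta y$. So a good policy can only rarely go on. The proof compares the given policy with one that switches to $g$ at a random level.

**LEMMA 4.1:** *Assume (L1)–(L4). Let $\delta\in(0,q]$ be sufficiently small or, under (L2\*), let it be any number in $(0,q]$ with $\delta<\delta^*$. Then there exist constants $\alpha_1,\kappa>0$ and $\rho_1>\rho$, and a Lipschitz function $u$ on $[0,\infty)$ with*

$$u(0)=0,\qquad u(s)=\kappa-\alpha_1s\quad(s\ge1),$$

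*for which the following holds. Put $U(x,y)=y^{1+\delta}u(x/y)$ and $M=\max(1,2\kappa/\alpha_1)$, and let $r$ be sufficiently large. If $r<x=L(i)\le MR$ and $\min(x,R)\le y\le R$, then for all $a$,*

$$y^\delta f(i,a)+E_{ia}\big[U(x',y')-\rho_1x'(y'^\delta-y^\delta)\big]\ge U(x,y),\tag{4.1}$$

*where $x'=L(j)$ and $y'=\min(\max(y,x'),R)$. The choice of $r$ does not depend on $R$.*

PROOF: In both cases we will arrange that

$$\gamma:=\frac{(1+\delta)\kappa}{\delta(\alpha_1+\rho_1)}>1.$$

Put $Z=U(x',y')-U(x',y)-\rho_1x'(y'^\delta-y^\delta)$. We must show that

$$y^\delta f(i,a)+E_{ia}[U(x',y)-U(x,y)]+E_{ia}Z\ge0.\tag{4.2}$$

We have $Z=0$ unless $y'>y$. In that case $x\le y<y'\le x'$, and the linear part of $u$ gives

$$Z=\delta(\alpha_1+\rho_1)\int_y^{y'}s^{\delta-1}(\gamma s-x')\,ds.$$

This is nonnegative if $x'\le\gamma y$. Otherwise it is at least $-(\alpha_1+\rho_1)x'^{1+\delta}$, and we have

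$$x'\le\frac{\xi}{1-1/\gamma},\qquad x'^\delta\le y^\delta\gamma^{\delta-q}(x'/x)^q.$$

In all cases, therefore,

$$Z\ge-\frac{(\alpha_1+\rho_1)\gamma^{\delta-q}}{1-1/\gamma}\;y^\delta\,\xi\,(x'/x)^q\,1\{x'>\gamma x\}.\tag{4.3}$$

*Case 1: $\delta$ is small.* Take $\alpha_1=\kappa=c_0/(2B)$, $\rho_1=\rho+1$, and $u(s)=-\alpha_1(s-1)^+$. Then $U(x',y)-U(x,y)\ge-\alpha_1y^\delta\xi^+$. By (L2) and (L4), the first two terms of (4.2) total at least $c_0y^\delta w/2$, once $r$ is large. As $\delta\to0$, we have $\gamma\to\infty$, so the constant in (4.3) tends to $0$. Thus (L2) gives $E_{ia}Z\ge-c_0y^\delta w/2$ for small $\delta$.

*Case 2: (L2\*) holds and $\delta<\delta^*$.* The inequality $\delta<\delta^*$ allows us to choose finite positive $\alpha_1<\alpha$, $\beta_1<\beta$, and $\rho_1>\rho$ with

$$(1+\delta)(\alpha_1+\beta_1)>\delta(\alpha_1+\rho_1).$$

Define $u$ by $u(0)=0$ and $u'(s)=\beta_1-(\alpha_1+\beta_1)\min(s,1)^n$. Then $\kappa=(\alpha_1+\beta_1)n/(n+1)$, and we fix $n$ so large that $\gamma>1$.

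By (2.3), outside a finite set, $\alpha_1v^++\beta_1v^-$ is at most a fixed fraction, less than 1, of $f$. Since $u'$ takes values in $[-\alpha_1,\beta_1]$, (L4) gives $\eta>0$ such that, for large $r$,

$$f(i,a)+u'(x/y)\,v(i,a)\ge\eta\,w(i,a).\tag{4.4}$$

The function $u'$ is bounded and Lipschitz, so

$$U(x',y)-U(x,y)\ge y^\delta\big[u'(x/y)\,\xi-c|\xi|\min(|\xi|/y,1)\big].$$

For any $t>0$, the inequality $y\ge x/M$ gives

$$|\xi|\min(|\xi|/y,1)\le t|\xi|+(M/t)^q|\xi|^{1+q}/x^q.$$

On $\{x'>\gamma x\}$ we have $x'\le c\,\xi$, so (4.3) gives $Z\ge-cy^\delta|\xi|^{1+q}/x^q$. Hence the left side of (4.2) is at least

$$y^\delta\big[(\eta-ctB)\,w(i,a)-c(1+t^{-q})\,x^{-q}E_{ia}|\xi|^{1+q}\big].$$

Choose $t$ small, and then $r$ large. By (L2\*), this is nonnegative. ■

**PROPOSITION 4.2:** *Assume (L1)–(L4), and let $\delta$ be as in Lemma 4.1. Then $r$, $c_2>0$, and $c_3$ may be chosen so that, for all large $N$, every $N$-truncation, and every $\mu\in\mathcal M\cup\mathcal M_N$,*

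$$\Lambda_N(\mu)\le c_2\,\mu(f)+c_3N^{-\delta}.\tag{4.5}$$

PROOF: Fix $\rho_2\in(\rho,\rho_1)$. Choose $r$ so large that Lemma 4.1 applies and that, outside $H$, we have $f\ge c_0w$ and $f(i,g)\le-\rho_2v(i,g)$. Let $c_1$ be given by Lemma 3.1, and let $\ell$ be a Lipschitz constant of $u$. Then $|U(x,y)|\le\ell xy^\delta$. Put

$$r_1=\frac{c_1+\ell r}{\rho_1-\rho_2},\qquad R=N/M,$$

and take $N$ so large that $R\ge r_1$. For the process of Lemma 3.2, write $x_t=L(X_t)$ and $f_t=f(X_t,A_t)$. For $1\le t\le T$, define

$$Y_t=\min\big(R,\max(r_1,x_1,\dots,x_t)\big),\qquad\phi_t=(Y_t/R)^\delta,$$

and put $\phi_0=0$. The sums below are absolutely integrable, since $\mathbf ET\le1$ and only finitely many states occur before $T$.

*Step 1: Switching to $g$ at a random level.* Let $\omega$ be an independent uniform variable on $(0,1)$. Let $\tau$ be the first $t\in[1,T]$ with $\phi_t\ge\omega$, or $\infty$ if there is none. Given the path, $\tau\le t$ has probability $\phi_t$. Let $\nu'$ be the occupation measure up to $\min(T,\tau)$. Then

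$$\nu'(f)=\nu(f)-\mathbf E\sum_{t=1}^{T-1}\phi_tf_t,\qquad\nu'P-\hat\nu'=e'-d',$$

where $e'=\mathbf P(X_\tau\in\cdot\,,\tau\le T)$ and $d'=\hat\mu|_H-\mathbf P(X_T\in\cdot\,,\tau>T)$.

If $x_T>N$, then $\phi_T=1$ and $\tau\le T$. So $d'$ is supported on $H$, and $d'\ge d\ge0$. Apply Lemma 3.1 to $e'$ and $d'$ with $Q=P$, obtaining $\sigma'$. Then $\nu'+\sigma'$ is a nonnegative multiple of an element of $\mathcal M$, so $(\nu'+\sigma')(f)\ge0$. By (3.2),

$$\nu(f)\ge\mathbf E\sum_{t=1}^{T-1}\phi_tf_t-\mathbf E\sum_{t=1}^{T}(\phi_t-\phi_{t-1})(\rho_2x_t+c_1).\tag{4.6}$$

*Step 2: The cost of going on.* Apply (4.1) with $(x,y)=(x_t,Y_t)$, and sum over $1\le t<T$. This gives

$$\mathbf E\sum_{t=1}^{T-1}\phi_tf_t\ge R^{-\delta}\,\mathbf E\big[U(x_1,Y_1)-U(x_T,Y_T)\big]+\rho_1\mathbf E\sum_{t=2}^Tx_t(\phi_t-\phi_{t-1}).\tag{4.7}$$

The boundary terms are bounded as follows.

- Always, $R^{-\delta}U(x_1,Y_1)\ge-\ell x_1\phi_1$.
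- If $X_T\in H$, then $R^{-\delta}U(x_T,Y_T)\le\ell r\phi_T$.
- If $x_T>N$, then $Y_T=R$, and the choice of $M$ gives $R^{-\delta}U(x_T,Y_T)=\kappa R-\alpha_1x_T\le-\alpha_1x_T/2$.

*Step 3: Combining the estimates.* Substitute (4.7) into (4.6), and write $\phi_T=\sum_{t=1}^T(\phi_t-\phi_{t-1})$. We obtain

$$\begin{aligned}\nu(f)\ge{}&\frac{\alpha_1}2e(L)-\mathbf E\,\phi_1\big[(\ell+\rho_2)x_1+c_1+\ell r\big]\\&+\mathbf E\sum_{t=2}^T(\phi_t-\phi_{t-1})\big[(\rho_1-\rho_2)x_t-c_1-\ell r\big].\end{aligned}$$

For $t\ge2$, the sequence $\phi_t$ increases only when $x_t>r_1$. Hence the last sum is nonnegative.

Next, $\phi_1\le R^{-\delta}(r_1+x_1)^\delta$. Since $X_0$ lies in the finite set $H$, (L2) bounds $\mathbf E\,x_1^{1+q}$ by a constant. So the second term is at least $-cN^{-\delta}$.

Finally, $\mu-\nu$ is nonnegative and vanishes on $H$, so $(\mu-\nu)(f)\ge c_0(\mu-\nu)(w)$. Therefore

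$$\mu(f)\ge\min(\alpha_1/2,c_0)\,\Lambda_N(\mu)-cN^{-\delta},$$

which is (4.5). ■

Let $\theta_N$ be the policy of a solution of $\mathrm{COP}_N$. A *limit point* of $(\theta_N)$ is a pointwise limit of the probabilities $\theta_N(a|i)$ along a sequence $N\to\infty$. Limit points exist by diagonalization. We come to the main result.

**THEOREM 4.3:** *Assume (L1)–(L4). Then the statements below hold for some $\delta>0$. If (L2\*) holds, they hold for every $\delta$ with*

$$0<\delta\le q,\qquad\delta<\delta^*=\frac{\alpha+\beta}{\rho-\beta}.$$

*The constants $r$, $c$, and $N_1$ depend on $\delta$ but not on the choice of truncations.*

(i) *The minimum in COP is attained and equals $V$ at every initial state. For $N\ge N_1$, $\mathrm{COP}_N$ is feasible and*

$$|V_N-V|\le cN^{-\delta}.$$

(ii) *Let $N\ge N_1$, let $\mu_N$ be an $\varepsilon$-solution of $\mathrm{COP}_N$, and let $c(\varepsilon+N^{-\delta})\le t\le1$. At time $0$, select $\theta^\circ$ with probability $t$, and $\psi(\mu_N)$ otherwise. The resulting policy is feasible in $\Delta$, and its average $C$ cost is at most $V+ct$ from every initial state.*

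(iii) *Let $\theta$ be a limit point of $(\theta_N)$. If $\theta$ induces an irreducible or $z$-standard MC, then $\theta$ solves COP. In general, COP is solved by drawing a target from a suitable distribution on $H$, following $g$ until it is reached, and following $\theta$ thereafter.*

PROOF: Let $s_0=\min_k(K_k-\mu^\circ(D_k))>0$.

If $\mu\in\mathcal M_N$ meets the constraints, then (4.5) and $\Lambda_N\ge0$ give

$$\mu(C)-V\ge\mu(f)\ge-cN^{-\delta}.$$

Hence $V_N\ge V-cN^{-\delta}$.

For the reverse inequality, take $\mu^*$ from Corollary 2.3. Since $\mu^*(f)=0$, (4.5) gives $\Lambda_N(\mu^*)\le cN^{-\delta}$. By Proposition 3.3, for large $N$, the set $\mathcal M_N$ contains a measure within $cN^{-\delta}$ of $\mu^*$ and a measure within $s_0/2$ of $\mu^\circ$. Mix them, giving weight $2cN^{-\delta}/s_0$ to the second. The mixture meets the constraints and costs at most $V+O(N^{-\delta})$. This proves the second sentence of (i).

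Now let $\mu_N$ be as in (ii), and put $\varepsilon'=\varepsilon+N^{-\delta}$. We may assume $\varepsilon'\le1$. By what has been proved, $\mu_N(w)$ is bounded and $\mu_N(f)=O(\varepsilon')$. By (4.5), $\Lambda_N(\mu_N)=O(\varepsilon')$, and this is at most $1/2$ if the constant in (ii) is large enough. Proposition 3.4 gives $c_4$ such that the average costs of $\psi(\mu_N)$ are at most $V+c_4\varepsilon'$ and $K_k+c_4\varepsilon'$. The average costs of the mixed policy are therefore at most

$$V+c_4\varepsilon'+t\mu^\circ(C)\qquad\text{and}\qquad K_k+c_4\varepsilon'-ts_0.$$

This proves (ii).

For (iii), pass to a further subsequence along which the solutions $\mu_N$ converge pointwise to some $\mu$. Since $\mu_N(f)\le V_N-V\to0$, Lemma 2.2(ii) gives convergence in norm and $\mu(f)=0$. Thus $\mu$ attains the minimum in (2.1), and $\mu(i,a)=\hat\mu(i)\theta(a|i)$. If $\theta$ is irreducible or $z$-standard, its average costs are the means under $\mu$, from every initial state. By Corollary 2.3, it solves COP.

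In general, $\mu$ is a mixture of the stationary measures $\mu_\Gamma$ of positive recurrent classes $\Gamma$ of $\theta$. Each class with positive weight has $\mu_\Gamma\in\mathcal M$, so $\mu_\Gamma(f)\ge0$. Since $\mu(f)=0$, each has $\mu_\Gamma(f)=0$. As $f>0$ outside $H$, each such class meets $H$. Choose one state in each $\Gamma\cap H$, and make it the target with probability $\hat\mu(\Gamma)$. By Lemma 3.1, the resulting policy again has the means under $\mu$ as its average costs. So it solves COP, which also proves the first sentence of (i). ■

If no rate is required and the total cost is unbounded, the assumptions can be weakened.

**THEOREM 4.4:** *Assume (L1), (L3), and $\min_aw(i,a)\to\infty$. Assume also that one of the following holds:*

(a) *The inequality in (L2) holds with $q=0$.*

(b) *$S_N=\{L\le N\}$, and all excess probability goes to a fixed finite set.*

*Then $V_N\to V$, and every irreducible or $z$-standard limit point of $(\theta_N)$ solves COP.*

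PROOF: Let $\mu\in\mathcal M$ meet the constraints, and put $\mu'=(1-t)\mu+t\mu^\circ$ with $0<t<1$. Then $\mu'$ meets the constraints strictly, and its policy is irreducible. Under (a), Proposition 3.3 gives elements of $\mathcal M_N$ that converge to $\mu'$ in norm. Under (b), its proof gives the same conclusion, because $e_N$ is carried by the fixed finite set and so $e_N(L)\le c|e|\to0$. Hence $\limsup V_N\le V$.

The solutions $\mu_N$ therefore have bounded $w$ means, so they are tight. By Lemma 2.2(i) and Fatou's lemma, a pointwise limit lies in $\mathcal M$, meets the constraints, and costs at most the lower limit of $V_N$ along the subsequence. Thus $V_N\to V$, and each such limit is a minimizer. The same argument, applied to averaged laws, shows that every feasible policy has $G_\psi(i)\ge V$. Conclude as in Theorem 4.3(iii). ■

## 5. VERIFICATION OF THE ASSUMPTIONS

The irreducibility in (L1) can usually be arranged.

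**PROPOSITION 5.1:** *Assume (L2), and assume that each state can be reached from each other state under some policy. If a stationary policy $g$ satisfies the drift inequality in (L1), then a perturbation of $g$ satisfies (L1), with the same $\rho$.*

PROOF: Enumerate the states. In the $n$th state, choose a uniformly random action with a positive probability so small that $v(i,g)$ and the expected costs change by at most $1/n$. The new MC is irreducible. Since $w\ge1$ and $v(i,g)\le-b$ outside a finite set, the drift inequality persists with $b/2$, and $\rho$ is unchanged. ■

**PROPOSITION 5.2:** *Assume (L3) and $\min_aw(i,a)\to\infty$. Then (L4) holds if $w\le c(1+C+\sum_k\lambda_kD_k)$ for some multiplier, and in particular if all $\lambda_k>0$. Moreover, $\lambda_k>0$ whenever some increase of $K_k$ lowers $V$.*

PROOF: The hypothesis gives $f\ge w/c-\text{constant}$, which proves the first statement. If $\lambda_k=0$, then (2.2) shows that $\mu(C)\ge V$ for every $\mu\in\mathcal M$ meeting the other constraints. ■

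**PROPOSITION 5.3:** *Let $W:S\to[1,\infty)$ have finite sublevel sets, and write $\zeta=W(j)-W(i)$. Let $\chi\ge0$ and $s>\chi+1$. Assume the following:*

(a) *The ratio $w/W^\chi$ is bounded above and bounded away from $0$.*

(b) *$\sup_{i,a}E_{ia}|\zeta|^s<\infty$.*

(c) *Under some irreducible randomized stationary policy $g$, the mean of $\zeta$ is at most a negative constant outside a finite set.*

*Then (L1) and (L2\*) hold with $L=W^{\chi+1}$ and $q=s/(\chi+1)-1$. Moreover, uniformly in $a$,*

$$v(i,a)=(\chi+1)W(i)^\chi\big(E_{ia}\zeta+o(1)\big).\tag{5.1}$$

PROOF: We have $|\xi|\le c(W(i)^\chi|\zeta|+|\zeta|^{\chi+1})$. Hence $E_{ia}|\xi|\le cW(i)^\chi$ and $E_{ia}|\xi|^{1+q}\le cW(i)^{\chi(1+q)}$. The second bound is $O(W(i)^{-q})$ times $L(i)^qw(i,a)$. Since $\xi^+(L(j)/L(i))^q\le c(|\xi|+|\xi|^{1+q}/L(i)^q)$, Assumption (L2\*) follows.

Next, $\xi/W(i)^\chi-(\chi+1)\zeta\to0$ uniformly for bounded $\zeta$. This difference is dominated by $c(|\zeta|+|\zeta|^{\chi+1})$, which is uniformly integrable by (b). This proves (5.1), and (L1) follows from (a) and (c). ■

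## 6. EXAMPLES SHOWING THAT THE EXPONENT IS SHARP

Both examples have one constraint and are built from *moves* with a cost $F\ge0$. Each move is offered in two versions, with $(C,D)$ equal to $(F/3,2F/3)$ or $(2F/3,F/3)$. Let $J=\inf_{\mathcal M}\mu(F)$. If $J/3<K<2J/3$, the versions can be mixed to make $\mu(D)=K$. Then $V=J-K$, $\lambda=1$ is a multiplier, and $f=F-J$.

We take $K=J/2$. Assumption (L3) will hold for $g$ with the second version of each move. If $\mu\in\mathcal M_N$ uses the two versions equally and $\mu(F)\le J$, then $\mu$ meets the constraint, so

$$V-V_N\ge\big(J-\mu(F)\big)/2.\tag{6.1}$$

**PROPOSITION 6.1:** *Let $\alpha>0$ and $0<\beta<\rho$ be finite. There is a model with these constants that satisfies (L1), (L3), (L4), and (L2\*) for every $q$, and has the following properties for some $c>0$ and all large $N=n^2$.*

(i) *On $S_N=\{L\le N\}$, we have $V-V_N\ge cN^{-\delta^*}$, both when the excess probability goes to a fixed state and when it goes to the nearest state.*

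(ii) *There is a second model, with the same data at all states with $L\le N$, whose value is at most $V-cN^{-\delta^*}$. It satisfies the same assumptions, with the same $L$, $g$, $\alpha$, $\beta$, and $\rho$.*

PROOF: Put $p_k=(1+\delta^*)(2k+1)/(k+1)^2$, and choose $n_0\ge1$ so that $p_k<1/2$ for $k\ge n_0$. The states are $k\ge n_0$ and $k'$ for $k>n_0$, with $L(k)=L(k')=k^2$. Put $J_0=\rho n_0^2$. The moves are as follows.

| State | Move | Next state | $F-J_0$ |
|---|---|---|---|
| $k\ge n_0$ | climb | $(k+1)'$ with probability $p_k$, otherwise $k+1$ | $\alpha(2k+1)$ |
| $k>n_0$ | descend | $k-1$ | $\rho(2k-1)$ |
| $k'$, $k>n_0+1$ | slide | $(k-1)'$ | $\beta(2k-1)$ |
| $(n_0+1)'$ | slide | $n_0$ | $\beta(n_0+1)^2-\rho n_0^2$ |

Define $h(k)=\rho k^2$ and $h(k')=\beta k^2$. Since $(1+\delta^*)(\rho-\beta)=\alpha+\rho$, every move satisfies

$$F-J_0=h-Ph.\tag{6.2}$$

We have $E_{ia}|h(j)-h(i)|\le cw(i,a)$. Applying $\mu P=\hat\mu$ to $\min(h,l)$ and letting $l\to\infty$ therefore gives $\mu(h-Ph)=0$ on $\mathcal M$. Thus $\mu(F)=J_0$ for every $\mu\in\mathcal M$, and $J=J_0$.

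Let $g$ descend whenever possible, perturbed as in Proposition 5.1. At level $k$, both $w$ and $|\xi|$ are of order $k$. The assumptions, and the values of $\alpha$, $\beta$, and $\rho$, can now be read from the table.

Put $\Pi_k=\prod_{l=n_0}^{k-1}(1-p_l)$. Since $p_l=2(1+\delta^*)/l+O(l^{-2})$, the product $\Pi_k$ is of exact order $k^{-2-2\delta^*}$. Consider the policy that always climbs at unprimed states. In either truncation, its mean return time to $n_0$ is at most $2\sum_k\Pi_k+\Pi_n/p_n$, which is bounded. By (6.2), its stationary measure satisfies

$$J-\mu(F)=\hat\mu(n)\,(Ph-P^Nh)(n).$$

If the excess probability goes to $n_0$, the first factor is of order $\Pi_n$ and the second is of order $n^2$. If it goes from $n+1$ to $n$ and from $(n+1)'$ to $n'$, the first factor is of order $\Pi_n/p_n$ and the second is of order $n$. In each case the product is of order $n^{-2\delta^*}$, and (6.1) proves (i).

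For (ii), replace $p_{n+1}$ by $1/2$ and change nothing else, keeping the same $K$. In the new model, every $\mu\in\mathcal M$ satisfies

$$J_0-\mu(F)=\mu(\text{climb at }n+1)\,\big(\tfrac12-p_{n+1}\big)(\rho-\beta)(n+2)^2.$$

For the policy that always climbs, this is at least $cn^{-2\delta^*}$. For any policy, a recurrent class that uses this climb contains $n_0$. A cycle from $n_0$ reaches $n+1$ with probability at most $\Pi_{n+1}$, and then climbs from there at most twice on average. So the displayed quantity is always $O(n^{-2\delta^*})$.

The new minimum of $\mu(F)$ thus lies below $J_0$ by an amount of exact order $N^{-\delta^*}$. For large $n$, $\lambda=1$ remains a multiplier, and the value falls by the same amount. The function $f$ changes by a small constant and the increments $\xi$ are unchanged. So the assumptions and the three prices are preserved. ■

By (ii), the exponent $\delta^*$ cannot be exceeded, uniformly over such models, by any method that reads only the data on $\{L\le N\}$. Note that this example moves one level at a time, and that $\delta^*$ may be any positive number. Bounded steps therefore do not guarantee a geometric rate, or any fixed polynomial rate.

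**PROPOSITION 6.2:** *Let $s>0$. There is a model satisfying (L1), (L3), (L4), and (L2\*) for every $q<s$, with $\delta^*=\infty$, in which $V-V_N\ge cN^{-s}$ for some $c>0$, all large integers $N$, and every truncation on $S_N=\{L\le N\}$.*

PROOF: Let $S=\{0,1,\dots\}$ and $L(k)=k+1$. From $k\ge1$, the process moves to $k-1$ with $F=1$. From $0$, it jumps to $k\ge1$ with probability proportional to $k^{-2-s}$, with $F=0$. If $\bar k$ is the mean jump, then $J=\bar k/(1+\bar k)<1$. Outside $0$, we have $f=1-J$ and $\xi=-1$. So the assumptions hold, with $\beta=\rho$.

Any truncation on $S_N$ lowers the mean jump by at least a constant times

$$\sum_{k\ge N}(k-N+1)\,k^{-2-s}\ge cN^{-s}.$$

It therefore lowers $\mu(F)$ by at least this order, and (6.1) applies. ■

Taking $q<s<\delta$ shows that Theorem 4.3 fails for $\delta>q$, and Proposition 6.1 shows that it fails for $\delta>\delta^*$. We make no claim about the endpoint $\delta=\delta^*$.

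## 7. TWO QUEUEING EXAMPLES

In both examples a single server chooses, in each slot, a completion probability $a$ from a finite subset of $(0,1)$ with largest element $\bar a$. We assume (L3).

*Example 7.1 (batch arrivals with finitely many moments).* The batch sizes are independent and identically distributed. They have mean $p\in(0,\bar a)$, a positive probability of being $0$, and a finite moment of order $s>2$. The slower rates may be unstable. The state $i$ is the queue length, and $D_1(i)=i$. The cost $C$ and any further constraint costs depend only on the rate in use. Assume that some increase of $K_1$ lowers $V$.

Let $g$ serve at rate $\bar a$. Apply Proposition 5.2, and Proposition 5.3 with $W=i+1$ and $\chi=1$. We have $f\sim\lambda_1i$, and (5.1) gives

$$\beta=\rho=\frac{\lambda_1}{2(\bar a-p)}.$$

So $\delta^*=\infty$, and we may take $\delta=q=s/2-1$. A buffer of size $n$ corresponds to $N=(n+1)^2$. The error in Theorem 4.3 is then $O(n^{2-s})$, however the overflow probability is redistributed.

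*Example 7.2 (a bounded quality of service cost).* This is the model of [13, Sect. 7]. Arrivals are Bernoulli with probability $p<\bar a$, customers are served in order of arrival, and service costs $C(a)>0$. A busy state is $(x_1,\dots,x_l,y)$. Here $x_k$ indicates a customer who has waited exactly $k$ slots, and $y$ counts those who have waited longer. The constrained cost is $D=x_l$. It is bounded, so the criterion of [13, Prop. 5.5] does not apply.

Put $\varphi=x_1+\dots+x_l$, with $\varphi=0$ in the empty state. Replace $D$ by $\tilde D=D+P\varphi-\varphi+l\ge0$, and $K$ by $K+l$. Every average $D$ cost increases by exactly $l$. This is also true in the truncation of [13], which alters only $y$.

For $y\ge1$, we have $\tilde D=p+l$, and so

$$f=C(a)+\lambda p-J,$$

where $J$ is the minimum stationary mean of $C+\lambda D$. Thus (L4) holds exactly when $\min_aC(a)+\lambda p>J$ for some multiplier. This is automatic if a cheapest rate $a$ exceeds $p$, since constant service at that rate has average costs $pC(a)/a<C(a)$ and at most $p$.

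Assume (L4), and let $L$ be one plus the number of customers. Let $g$ serve at a constant rate $a>p$ that minimizes $(C(a)+\lambda p-J)/(a-p)$. Proposition 5.3 applies with $\chi=0$ and every $s$, and again $\beta=\rho$. Hence the error is $O(N^{-\delta})$ for every $\delta>0$.
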